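# A Square-Root Law for Curvature Refreshes in High-Dimensional Smooth Nonconvex Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-aware zeroth-order (ZO) methods such as ENGINE periodically refresh full-space curvature, aiming to solve a high-dimensional problem at a low-dimensional sampling cost. We determine how much such refreshes can save in the worst case. The task is to find an $\varepsilon$-stationary point of a $C^2$, $L$-smooth, possibly nonconvex function on $\mathbb R^d$ with initial gap $\Delta$. Once per $S\ge1$ function evaluations, the method receives $k$ exact linear measurements of the Hessian for free. Put $T=L\Delta/\varepsilon^2$ and $s=\max\{1,\sqrt{\min\{k,d\}/S}\}$. We prove that the optimal randomized number of evaluations is $\Theta(d+dT/s)$, provided that $d$ and $T$ exceed an absolute constant and $T/s\le d/\log d$. In this range, receiving the **whole Hessian at every evaluation** lowers the coefficient of $T$ from $d$ to $\sqrt d$, and no further. For a square weight matrix, $\sqrt d$ is of the order of the dimension of rank-one LoRA. The lower bound also allows an exact directional derivative with each evaluation. Its main tool is a perturbation of bounded curvature that makes exact Hessians no more useful than Hessians corrupted by Gaussian noise.

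## 1 Introduction

ZO fine-tuning replaces backpropagation with forward passes, and its worst-case cost grows with the number of parameters. For an $m\times n$ weight matrix, the fine space has dimension $d_f=mn$. A rank-$r$ LoRA parameterization gives a coarse space of dimension $d_c=r(m+n)$.

ENGINE (Ouyang et al., 2026) couples the two. It samples in the coarse space, corrects the samples with fine-space curvature, and refreshes that curvature at fixed intervals. Its analysis bounds coarse stationarity with sampling constants of order $d_c$, given a correction that is exact or has controlled error. This leaves open how far better curvature estimates could take the approach: **if full-space curvature were exact and free, how many forward passes would still be needed?**

Known lower bounds do not answer this. Xia and Yuan (2026) show that $\Omega(dT)$ exact function values are necessary in high dimension, but their oracle returns no Hessians. Carmon et al. (2020) allow all derivatives, and their bound is $\Omega(T)$. The difficulty between these two models is that one exact Hessian holds about $d^2/2$ numbers. In a standard hard instance, it exposes the next hidden direction at once.

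We answer the question up to constant factors, for every refresh interval and every number of measurements per refresh (Table 1).

**Table 1.** Optimal number of forward passes, up to constants, for large $d$ and $\sqrt d\le T\le d/\log d$.

| Free curvature information | Method | Passes |
|---|---|---|
| None (Xia and Yuan, 2026) | randomized | $dT$ |
| $k$ measurements per $S$ passes, $S\le k\le d$ | randomized | $d\sqrt{S/k}\;T$ |
| Whole Hessian per $S\le d$ passes | randomized | $\sqrt{dS}\;T$ |
| Whole Hessian at every pass | randomized | $\sqrt d\;T$ |
| Whole Hessian at every pass | deterministic | $dT$ |

The paper makes three contributions.

- **A tight law.** In the range of Table 1, the best speed-up is the square root of the number of Hessian measurements per pass, counting at most $d$ per refresh. The upper bound adapts a known variance-reduction technique. The lower bound is the main result.
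- **A masking reduction.** We construct functions with uniformly bounded Hessian whose Hessian at a given point is, with overwhelming probability, a Gaussian symmetric matrix. Adding such a function turns an exact Hessian oracle into a noisy one, with no logarithmic loss.
- **Limits for multiscale methods.** We identify how much curvature information is needed to reach fine-space stationarity at coarse-space cost. Our bound also covers gradient projections charged by their rank, and hence ENGINE's exact correction. For $T\le d/\log d$, this gives the randomized $\Omega(dT)$ bound that Peng et al. (2026) leave open.

## 2 Preliminaries & Problem Setup

### 2.1 Zeroth-Order Setting & Notation

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The space $\mathrm{Sym}_d$ of symmetric matrices carries the Frobenius inner product, and $\Gamma$ denotes a standard Gaussian vector in it. We write $\Pi_E$ for orthogonal projection onto $E$. The norm $\|f\|_{C^2}$ is the largest of $\sup|f|$, $\sup\|\nabla f\|$ and $\sup\|\nabla^2f\|$. The letters $c,C$ denote positive absolute constants, which are fixed when numbered.

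**Objective.** Let $\mathcal F(L,\Delta)$ consist of the $C^2$ functions on $\mathbb R^d$ with $\|\nabla^2f\|\le L$ everywhere and $f(0)-\inf f\le\Delta$. A method *succeeds* if, for each $f\in\mathcal F(L,\Delta)$, its output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$. We set $T=L\Delta/\varepsilon^2$.

**Why smoothness is imposed on the weights.** Suppose that $F(B,A)=f(W_0+BA)$ were globally $L$-smooth and bounded below. The inequality $\|\nabla F\|^2\le2L(F-\inf F)$ at $(tB,A/t)$ would give
$$t^2\|\nabla_AF(B,A)\|_F^2\le2L\,(F(B,A)-\inf F)\qquad\text{for all }t>0.$$
Then $\nabla_AF=0$, and likewise $\nabla_BF=0$, so $F$ would be constant. We therefore work in weight space. Section 4 treats linear coarse spaces.

### 2.2 Curvature Refreshes as an Oracle

In a **pass**, the method chooses $x,v\in\mathbb R^d$ and receives $f(x)$ and $\langle v,\nabla f(x)\rangle$. The directional derivative only strengthens the lower bound, since our algorithm never uses it.

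A pass may be declared a **refresh**. The method then also chooses a subspace $E\subseteq\mathrm{Sym}_d$ of dimension at most $k$ and receives $\Pi_E\nabla^2f(x)$. A Hessian-vector product needs $k=d$, and the whole Hessian needs $k=d(d+1)/2$. As the smoothing radius tends to zero, the mean of ENGINE's curvature step becomes proportional to $\nabla_{v_f}\langle\Sigma_f(v_f),\nabla^2f(x)\rangle$, where $v_f\in\mathbb R^n$ parameterizes its preconditioner $\Sigma_f$. A noise-free version of that step thus has $k=n$.

For $S\ge1$ and $k\ge0$, an **$(N,S,k)$-method** makes at most $N$ passes, of which at most $N/S$ are refreshes. These limits apply whatever answers it receives. Its queries and output are arbitrary measurable functions of its random seed and earlier answers. Let $N^\star$ be the least $N$ for which such a method succeeds, and put
$$s=\max\Big\{1,\sqrt{\min\{k,d\}/S}\Big\}.\tag{1}$$

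## 3 Main Result and Method

**Theorem 3.1 (square-root law).** *There are absolute constants $c,C$ such that, for all $d\ge C$, $T\ge C$, $S\ge1$ and $k\ge0$,*
$$c\,d\,\min\Big\{1+\frac Ts,\ \frac d{\log d}\Big\}\ \le\ N^\star\ \le\ C\,d\,\Big(1+\frac Ts\Big).$$
Proof in Appendix C.5.

§3.1 gives the algorithm. §3.2 reduces exact Hessians to noisy ones. §3.3 builds a chain of hidden vectors, and §3.4 shows that finding them costs $\Omega(d)$ passes each on average.

### 3.1 Gradient Transport Cycle

The identity
$$\nabla f(x+\delta)-\nabla f(x)=\int_0^1\nabla^2f(x+\theta\delta)\,\delta\,\mathrm d\theta\tag{2}$$
lets curvature carry a measured gradient along the trajectory. We sample the integral at random points.

**Algorithm 1.** Set $k'=\min\{k,d\}$, $q=\lfloor s\rfloor$, $M=\lceil24T\rceil$ and $x_0=0$. For $t=0,\dots,M-1$:

1. *Measurement.* If $q$ divides $t$, form $g_t$ by forward differences in the $d$ coordinates, with radius $\varepsilon/(2L\sqrt d)$.
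2. *Transport.* Otherwise, let $b=\lceil qd/k'\rceil$. Draw independent uniform $\theta_j\in[0,1]$ and uniform sets $I_j$ of $k'$ coordinates. With $b$ refreshes, form
$$g_t=g_{t-1}+\frac d{bk'}\sum_{j=1}^b\Pi_{I_j}\nabla^2f(x_{t-1}+\theta_j\delta_{t-1})\,\delta_{t-1}.$$
3. *Step.* Set $\delta_t=-g_t/(2L)$ and $x_{t+1}=x_t+\delta_t$.

Return a uniformly chosen point among $x_0,\dots,x_{M-1}$.

**Proposition 3.2 (upper bound).** *Algorithm 1 is a successful $(N,S,k)$-method with $N=\lceil2d+6dM/s\rceil$.* Proof in Appendix C.1.

### 3.2 Masking: Why Do Exact Hessians Reveal So Little?

A rapidly oscillating function can have negligible values and gradients but a Hessian of order one. We choose the oscillation so that this Hessian is Gaussian. A Gaussian field obeys no deterministic bound, so we also need a truncation that rarely alters it.

**Lemma 3.3 (bounded field with Gaussian Hessian).** *For each $d$, there are jointly defined random $C^\infty$ functions $X,\bar X$ on $\mathbb R^d$ with the following properties.*

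*(a) $X$ is a centered stationary Gaussian field. Its Hessian at any point has the law of $\sqrt{2/d}\,\Gamma+\gamma I/\sqrt d$, where $\gamma\sim\mathcal N(0,1)$ is independent of $\Gamma$.*

*(b) Always $\sup\|\nabla^2\bar X\|\le13$. Also $|\bar X|$ and $\|\nabla\bar X\|$ are bounded by a deterministic constant depending on $d$.*

*(c) For each fixed $x$, with probability at least $1-5e^{-d}$, we have $\bar X=X$ near $x$.*

Proof in Appendix B.1.

The **blurred oracle** for a function $F$ returns exact values and directional derivatives. It answers each refresh with
$$\Pi_E\big(\nabla^2F(x)+\sigma\Gamma\big),\qquad\sigma=s\sqrt{2/d},\tag{3}$$
using a fresh copy of $\Gamma$.

**Proposition 3.4 (masking).** *Let $d\ge C$ and $N\le d^2$. Let $F$ be a random $C^2$ function and $\mathcal A$ an $(N,S,k)$-method. There are a random $C^2$ function $Z$, independent of $F$ and of the seed, and an $(N,S,k)$-method $\mathcal A'$ for the blurred oracle, with the following properties.*

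*(a) With probability at least $0.99$, we have $|Z|\le1/2$, $\|\nabla Z\|\le1/16$ and $\|\nabla^2Z\|\le15s$ everywhere.*

*(b) Let $\hat x$ be the output of $\mathcal A$ on the exact oracle for $F+Z$. Let $\hat x'$ be the output of $\mathcal A'$ on the blurred oracle for $F$. The laws of $(F,\hat x)$ and $(F,\hat x')$ are within $0.03$ in total variation.*

Proof in Appendix C.2.

Masking multiplies the smoothness constant by $O(s)$. This is why $T/s$ appears in the lower bound.

### 3.3 A Chain That Reuses One Register

Let $\ell=\lceil12\log d\rceil$, $1\le J\le d/(2\ell)$ and $D=d-J\ell\ge d/2$. Write $x=(y_1,\dots,y_J,z)$ with $y_i\in\mathbb R^\ell$ and $z\in\mathbb R^D$. Draw independent **keys** $u_i\sim\mathcal N(0,I_D/D)$ and uniform **passwords** $w_i\in\{\pm\ell^{-1/2}\}^\ell$.

In link $i$, the objective pulls $z$ toward $u_i$. Once $z$ is aligned with $u_i$, it pulls $y_i$ toward $w_i$. Setting this password frees $z$ for the next key. All $J$ keys can therefore have dimension $D$.

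Fix the following smooth functions. Their scalar profiles do not depend on the dimension.

- $\Psi:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$.
- $\Phi:\mathbb R\to[0,\infty)$ has compactly supported derivative, with $0\le\Phi'\le1$ and $\Phi'=1$ on $[-2,2]$. Put $\Theta=1+\sup\Psi'\cdot\sup\Phi$.
- $\rho(z)=\chi(z)z$, where $\chi(z)=\varrho(\|z\|)/\|z\|$ and $\chi(0)=1$. The profile $\varrho\ge0$ is compactly supported, has $|\varrho'|\le1$, and satisfies $\varrho(t)=t$ on $[0,2\Theta+1]$. Thus $\rho$ is $1$-Lipschitz, and $R=\sup\|\rho\|$ is an absolute constant.
- $a:\mathbb R^\ell\to[0,1]$ is the square of a smooth radial function. It equals $1$ for $\|y\|\le1/8$ and $0$ for $\|y\|\ge1/4$.
- $\beta:\mathbb R^\ell\to[0,\infty)$ is radially nonincreasing, constant near $0$, and zero for $\|y\|\ge1/2$. It has $\|\nabla\beta\|\ge1$ for $1/8\le\|y\|\le1/4$.

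Set $a_0=1$ and $a_i=a(y_i-w_i)$, and define
$$\pi_i=a_{i-1}\prod_{j=i}^J(1-a_j),\qquad\phi_i=\langle u_i,\rho(z)\rangle+\Psi\big(\langle u_i,\rho(z)\rangle\big)\,\Phi\big(\langle w_i,y_i\rangle\big).$$
The weight $\pi_i$ selects the link after the last password that is set. For an absolute constant $\Lambda$ chosen in Appendix B.2, let
$$F(x)=\tfrac12\|x\|^2-\sum_{i=1}^J\pi_i\phi_i-\Lambda\sum_{i=1}^J\beta(y_i-w_i).\tag{4}$$

**Lemma 3.5 (geometry of the chain).** *If every $\|u_i\|$ lies in $[0.9,1.1]$, then:*

*(a) $\|\nabla^2F\|\le C_0$ everywhere, and $F(0)-\inf F\le C_0J$.*

*(b) $\|\nabla F(x)\|\le1/8$ implies $\|y_J-w_J\|<1/8$.*

*For arbitrary keys and each $i\le J$, we also have:*

*(c) If $\|y_j-w_j\|>1/2$ for all $j\ge i$ and $\langle u_i,\rho(z)\rangle<1/4$, then $F$ agrees near $x$ with*
$$F_i=F_i^0-\mu_i\,\langle u_i,z\rangle.\tag{5}$$
*The smooth functions $F_i^0$ and $\mu_i$ are determined by $(u_j,w_j)_{j<i}$, and $\|\nabla\mu_i\|\le C_2$ everywhere.*

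Proof in Appendix B.2.

### 3.4 Statistical and Query Analysis

By (5), the answers within a link are linear observations of one Gaussian key. The next lemma gives exact and noisy observations a common cost.

**Lemma 3.6 (cost of one key).** *Let $u\sim\mathcal N(0,I_D/D)$ with $D\ge C$. In round $t$, an experiment chooses a test vector $z_t$, two linear functionals and a linear map $K_t$, using only earlier observations and independent randomness. It observes the two functionals of $u$ exactly. It also observes $\sqrt D\,K_tu+\xi_t$, with $\xi_t$ a fresh standard Gaussian vector. The round costs $2+\|K_t\|_F^2$.*

*For an absolute $c_1>0$, the following event has probability at most $1/20$: some round $t$ has $\langle u,\rho(z_t)\rangle\ge1/4$, and the rounds before it cost at most $c_1D$ in total.*

Proof in Appendix C.3.

The noise level (3) makes each refresh cost $O(S)$. All refreshes together then cost $O(N)$, as do the passes themselves.

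**Proposition 3.7 (cost of the chain).** *There is an absolute $c_2\in(0,1)$ with the following property. If $d\ge C$ and $N\le c_2dJ$, every $(N,S,k)$-method for the blurred oracle of (4) has $\Pr(\|\hat y_J-w_J\|\le1/2)\le0.11$.* Proof in Appendix C.4.

The speed-up of Algorithm 1 requires randomness.

**Corollary 3.8 (deterministic methods).** *For $C\le T\le d/\log d$ and all $S\ge1$, $k\ge0$, the optimal deterministic number of passes is $\Theta(dT)$.* Proof in Appendix C.6.

## 4 Consequences for ENGINE

In the first two paragraphs, $d=d_f=mn$ is large and $\sqrt d\le T\le d/\log d$. Theorem 3.1 then gives $N^\star=\Theta(mnT/s)$.

**Can fine-space stationarity be reached at coarse-space cost?** It can, given enough exact curvature.

- One Hessian-vector product per pass gives cost $\Theta(\sqrt{mn}\,T)$, and $\sqrt{mn}\le d_c/(2r)$. The whole Hessian improves this by at most a constant factor.
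- When $d_c=o(d_f)$, cost $O(d_cT)$ is achievable if and only if $\min\{k,d_f\}/S=\Omega((d_f/d_c)^2)$.
- Noise-free refreshes of ENGINE's size, $k=n$, with $S\le n$ give optimal cost $\Theta(m\sqrt{nS}\,T)$. For square matrices, the ratio of this cost to $d_cT$ is of order $\sqrt{nS}/r$.
- Curvature estimated from the method's own forward passes is the case $k=0$. Its worst-case cost is $\Omega(d_fT)$ under every V-cycle schedule.

**What does the exact correction contribute?** In Proposition 3.2 of Ouyang et al. (2026), the subgrid correction depends on the gradient matrix $G$ only through $Gv_f$, $GA^\top v_B$ and $B^\top Gv_A$. These are $2m+r$ directional derivatives. Consider any method whose only information per step is $b$ function values and one exact correction. Theorem 3.1 with $k=0$ shows that it needs $\Omega\big(mnT/(b+2m+r)\big)$ steps to reach fine-space stationarity.

**Does the fine space help with a coarse problem?** Fix a linear coarse space $V$, such as the one obtained by freezing a LoRA factor. Suppose that queries are allowed anywhere, and that the goal is $\hat x\in V$ with $\|\Pi_V\nabla f(\hat x)\|\le\varepsilon$. Theorem 3.1 then holds with $\dim V$ in place of $d$, including in (1). For the upper bound, restrict $f$ to $V$. For the lower bound, use functions of $\Pi_Vx$ alone, for which every fine query can be simulated by one coarse query of the same type.

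## 5 Conclusions

For smooth nonconvex objectives in high dimension, free curvature refreshes obey a square-root law. With randomization, they can lower the coefficient of $T$ from $d$ to $\sqrt d$, which is the rank-one LoRA scale for square matrices. No use of the Hessians at the queried points does better in the worst case. The optimum is attained by using curvature to transport a measured gradient, without any preconditioning. Appendix D states the limits of these conclusions.

## References

- D. Adil, B. Bullins, A. Sidford and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. 2025.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
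- N. Boros, L. Székelyhidi and A. Volberg. Laminates meet Burkholder functions. *J. Math. Pures Appl.*, 2013.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- S. Müller and V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. *Annals of Mathematics*, 2003.
- L. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
- Z. Ouyang, C. Chi, S. Li and T. Wu. ENGINE: endogenous variational multiscale optimization for zeroth-order LLM fine-tuning. NeurIPS, 2026.
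- Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
- Z. Shen, A. Ribeiro, H. Hassani, H. Qian and C. Mi. Hessian aided policy gradient. ICML, 2019.
- W. Wu et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
- Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

## A Related Work

**Zeroth-order lower bounds.** The closest result is the randomized $\Omega(dT)$ bound of Xia and Yuan (2026) for exact values when $d\gtrsim T\log T$. The value-only, $k=0$ case of Theorem 3.1 is theirs. Peng et al. (2026) prove a deterministic $\Omega(dT)$ bound that allows gradient projections charged by rank. Neither of these bounds allows Hessians. Zhang et al. (2026) treat stochastic values on a ball. They combine a Gaussian posterior for each stage with an auxiliary run that suppresses later stages, and Appendices C.3 and C.4 have the same structure.

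**Chain constructions.** Gated chains and radial compression come from Carmon et al. (2020). The weights $\pi_i$ play the role of the smoothed progress indicator of Arjevani et al. (2023). Wu et al. (2026) also place hidden data in small balls around random centers in low-dimensional registers.

**Lazy curvature and recursive estimators.** Doikov et al. (2023), Adil et al. (2025) and Wu et al. (2026) study trade-offs between gradients and Hessians. There the Hessian is Lipschitz, and each ordinary query returns a whole gradient. Algorithm 1 follows the recursive scheme of Nguyen et al. (2017) and Fang et al. (2018). The use of Hessian-vector products to estimate gradient differences is taken from Shen et al. (2019) and Arjevani et al. (2020).

**Laminates.** Prescribing the distribution of a derivative through nested one-dimensional oscillations is a standard device in the calculus of variations (Müller and Šverák, 2003). Boros et al. (2013) use its connection with martingales for Hessians. Lemma 3.3 applies this device to a stopped Gaussian random walk in $\mathrm{Sym}_d$.

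## B Structural Derivations and Proofs

### B.1 Proof of Lemma 3.3 (bounded field)

*Step 1. Write the Gaussian matrix as a sum of rank-one terms.* For $g\sim\mathcal N(0,I_d)$ and $Q\in\mathrm{Sym}_d$, we have $\mathbb E(g^\top Qg)^2=2\|Q\|_F^2+(\operatorname{tr}Q)^2$. By Carathéodory's theorem, $\mathbb Eg^{\otimes4}$ is a finite positive combination of fourth tensor powers of unit vectors. Hence there are unit vectors $e_1,\dots,e_p$ and numbers $\sigma_j>0$ with
$$\sum_{j=1}^p\sigma_j^2(e_j^\top Qe_j)^2=\frac{2\|Q\|_F^2+(\operatorname{tr}Q)^2}d\quad\text{for all }Q.\tag{6}$$
By splitting each term into many equal terms, we may assume $\sum_je^{-1/(2\sigma_j^2)}\le e^{-d}$.

Let $(R_j\cos\vartheta_j,R_j\sin\vartheta_j)\sim\mathcal N(0,\sigma_j^2I_2)$ independently, in polar form. For deterministic $h_j>0$ chosen below, put
$$\psi_j(x)=-h_j^2R_j\cos\big(\langle e_j,x\rangle/h_j+\vartheta_j\big),\qquad X=\sum_{j=1}^p\psi_j.$$
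This field is centered, stationary and Gaussian. At a fixed point, the matrices $\nabla^2\psi_j$ are independent, with laws $\mathcal N(0,\sigma_j^2)\,e_je_j^\top$. Equation (6) proves (a).

*Step 2. Stop adding waves where the Hessian is large.* If some $R_j>1$, set $\bar X=0$. This has probability at most $e^{-d}$.

Otherwise, fix a smooth $\kappa:\mathrm{Sym}_d\to[0,1]$ that equals $1$ on $\{\|Q\|\le10\}$ and $0$ on $\{\|Q\|\ge11\}$. Define
$$\bar X_0=0,\qquad\kappa_j(x)=\kappa\big(\nabla^2\bar X_{j-1}(x)\big),\qquad\bar X_j=\bar X_{j-1}+\kappa_j\psi_j,\qquad\bar X=\bar X_p.$$
By induction, each derivative of $\bar X_{j-1}$ and of $\kappa_j$ has a deterministic bound that does not depend on $h_j$. Moreover $|\psi_j|\le h_j^2$ and $\|\nabla\psi_j\|\le h_j$. We can therefore choose the $h_j$ successively so that, everywhere,
$$\|\nabla^2\bar X_j-\nabla^2\bar X_{j-1}-\kappa_j\nabla^2\psi_j\|\le1/p.$$
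Given $x$, let $j$ be the last index with $\kappa_j(x)\ne0$. It exists because $\kappa_1=1$. Then $\|\nabla^2\bar X_{j-1}(x)\|\le11$. Wave $j$ adds at most $1$, and the remaining errors add at most $1$. This proves (b).

*Step 3. Show that stopping is rare.* Fix $x$ and let $M_j=\sum_{l\le j}\nabla^2\psi_l(x)$. For a unit vector $v$, (6) gives $v^\top M_pv\sim\mathcal N(0,3/d)$. The sphere has a $1/4$-net of size at most $9^d$, and $\|M_p\|\le2\max|v^\top M_pv|$ over this net. Thus
$$\Pr(\|M_p\|\ge10)\le2\cdot9^de^{-25d/6}\le2e^{-d}.$$
The summands are independent and symmetrically distributed, so Lévy's inequality gives
$$\Pr\big(\max_j\|M_j\|\ge10\big)\le2\Pr(\|M_p\|\ge10)\le4e^{-d}.$$
Outside this event, all partial sums have Hessian norm below $10$ on a neighborhood of $x$. If also every $R_j\le1$, induction gives $\kappa_j=1$ and $\bar X_j=\sum_{l\le j}\psi_l$ on that neighborhood. This proves (c). ∎

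### B.2 Proof of Lemma 3.5 (geometry of the chain)

*Step 1. Bound the derivatives of the weights.* Put $\pi_{J+1}=a_J$. Consider independent trials $0,\dots,J$ with success probabilities $a_j$. Then $\pi_i$ is the probability that the last success is trial $i-1$. So $\pi$ is a probability vector, and it is multilinear in $a_1,\dots,a_J$. For $1\le j<l$, define
$$P_j=\prod_{j'>j}(1-a_{j'}),\qquad P_{jl}=\prod_{j'>j,\ j'\ne l}(1-a_{j'}),$$
with $P_J=1$. Trial $j$ affects the last success only if no later trial succeeds. Hence
$$\|\partial_{a_j}\pi\|_1\le2P_j,\qquad\|\partial_{a_j}\partial_{a_l}\pi\|_1\le4P_{jl}.$$
Also $\sum_ja_jP_j\le1$ and $\sum_{j<l}a_ja_lP_{jl}\le1$. These sums add the probabilities of disjoint events, which specify the last success and the last two successes respectively.

Differentiate along a unit vector whose $y_j$-block is $v_j$. Since $a$ is a square, $|\dot a_j|\le C\sqrt{a_j}\,\|v_j\|$. Also $|\ddot a_j|\le C\|v_j\|^2$. Cauchy–Schwarz gives
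$$\|\dot\pi\|_1\le C\sum_jP_j\sqrt{a_j}\,\|v_j\|\le C,$$
$$\|\ddot\pi\|_1\le C\sum_j\|v_j\|^2+C\sum_{j<l}P_{jl}\sqrt{a_ja_l}\,\|v_j\|\|v_l\|\le C.$$

*Step 2. Prove (a).* The bound on the keys gives $\|\phi_i\|_{C^2}\le C$. By Step 1 and the product rule, $H=\sum_{i\le J}\pi_i\phi_i$ satisfies $\|H\|_{C^2}\le C_1$. Set $\Lambda=C_1+2$. The last sum in (4) has a block-diagonal Hessian with bounded blocks. Finally, $F(0)=0$ and $F\ge-C_1-\Lambda J\sup\beta$.

*Step 3. Prove (b).* Suppose that $\|\nabla F(x)\|\le1/8$. If $1/8\le\|y_j-w_j\|\le1/4$ for some $j$, then
$$\|\nabla_{y_j}F\|\ge\Lambda-C_1-\|y_j\|\ge3/4,$$
which is impossible. So every $a_j$ is constant near $x$ and equals $0$ or $1$.

Suppose that $\|y_J-w_J\|>1/4$, and let $i-1<J$ be the last index with $a_{i-1}=1$. Then $H=\phi_i$ near $x$, and $\|y_i-w_i\|>1/4$. We have
$$\nabla_zF=z-\lambda\,\nabla\rho(z)^\top u_i,\qquad\lambda=1+\Psi'\Phi\in[1,\Theta].$$
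Thus $\|z\|\le1.1\Theta+1/8$, so $\rho$ is the identity near $z$. It follows that
$$\langle u_i,\rho(z)\rangle=\lambda\|u_i\|^2+\langle u_i,\nabla_zF\rangle\ge0.81-1.1/8>1/2.$$
The factor $\Psi$ therefore equals $1$, and
$$\nabla_{y_i}F=y_i-\Phi'(\langle w_i,y_i\rangle)\,w_i+\lambda'(y_i-w_i).$$
Here $\lambda'\ge0$, and $\lambda'=0$ when $\|y_i-w_i\|\ge1/2$. If $\|y_i\|>2$, this gradient has norm above $1$. If $\|y_i\|\le2$, it equals $(1+\lambda')(y_i-w_i)$ and has norm above $1/4$. Both cases are contradictions, so $\|y_J-w_J\|<1/8$.

*Step 4. Prove (c).* Near $x$, both $a_j$ and $\beta(y_j-w_j)$ vanish for $j\ge i$. Hence $\pi_j=0$ for $j>i$, and $\pi_i=a_{i-1}$. Also $\phi_i=\chi(z)\langle u_i,z\rangle$. So (5) holds with $\mu_i=a_{i-1}\chi(z)$ and
$$F_i^0=\tfrac12\|x\|^2-\sum_{j<i}a_{j-1}\phi_j\prod_{l=j}^{i-1}(1-a_l)-\Lambda\sum_{j<i}\beta(y_j-w_j).$$
The gradient of $\mu_i$ is bounded by an absolute constant. ∎

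## C Theoretical Analysis

### C.1 Proof of Proposition 3.2 (upper bound)

*Step 1. Bound the estimation error.* Let $e_t=g_t-\nabla f(x_t)$. At a measurement step, smoothness gives $\|e_t\|\le\varepsilon/4$.

At a transport step, (2) shows that $g_t-g_{t-1}$ is conditionally unbiased for $\nabla f(x_t)-\nabla f(x_{t-1})$. Its conditional variance is at most
$$\frac d{bk'}L^2\|\delta_{t-1}\|^2\le\frac{L^2}q\|\delta_{t-1}\|^2.$$
These variances add within a cycle, and each enters at most $q$ errors. Therefore
$$\sum_{t<M}\mathbb E\|e_t\|^2\le\frac{M\varepsilon^2}{16}+L^2\sum_{t<M}\mathbb E\|\delta_t\|^2.\tag{7}$$

*Step 2. Sum the descent inequalities.* Smoothness and the identity $2\langle\nabla f(x_t),g_t\rangle=\|\nabla f(x_t)\|^2+\|g_t\|^2-\|e_t\|^2$ give
$$f(x_{t+1})\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{4L}+\frac{\|e_t\|^2}{4L}-\frac L2\|\delta_t\|^2.$$
Summing and using (7), we obtain
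$$\frac1M\sum_{t<M}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4L\Delta}M+\frac{\varepsilon^2}{16}<\frac{\varepsilon^2}4.\tag{8}$$
Markov's inequality proves success.

*Step 3. Count queries.* Since $q\ge s/2$, measurements use at most $(d+1)\lceil M/q\rceil\le2d+4dM/s$ passes. If $q=1$, there are no refreshes. Otherwise $s^2=k'/S$, and the number of refreshes is at most $Mb\le2Msd/k'=2dM/(sS)$. Both budgets hold. ∎

### C.2 Proof of Proposition 3.4 (masking)

We place independent copies of $\bar X$ in the cells of a very fine grid. A method might try to read the grid scale from exact values and then query twice in one cell. A second small Gaussian field, which does not depend on the scale, prevents this.

*Step 1. Construct $Z$.* For each ball with rational center and radius, fix a smooth bump that equals $1$ on the ball and vanishes outside its double. Let $\varphi_1,\varphi_2,\dots$ list these bumps and their products with the coordinate functions. Choose $\alpha_j>0$ with $\sum_j\alpha_j\|\varphi_j\|_{C^2}\le10^{-4}$. With independent $\gamma_j\sim\mathcal N(0,1)$, put
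$$U=\sum_j\alpha_j\gamma_j\varphi_j.$$
The series converges in $C^2$ almost surely. By Markov's inequality, $\|U\|_{C^2}\le0.01$ with probability at least $0.99$.

The values and gradients of $U$ at finitely many distinct points have nonsingular covariance. Indeed, a linear combination of them with zero variance annihilates every $\varphi_j$. Bumps isolating one point at a time then force all its coefficients to vanish.

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$, compactly supported in $(0,1)^d$, that equals $1$ on an open set of volume at least $1-1/(100d^2)$. Call this set the plateau. Draw a uniform $\theta\in[0,1)^d$ and independent copies $(X_\nu,\bar X_\nu)_{\nu\in\mathbb Z^d}$ from Lemma 3.3. Define
$$Z_h(x)=s\sum_{\nu\in\mathbb Z^d}\zeta\big(x/\sqrt h-\theta-\nu\big)\,h^2\bar X_\nu(x/h),\qquad Z=U+Z_h.$$
The summands are supported in disjoint cells of side $\sqrt h$. As $h\to0$ with all else fixed, we have uniformly
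$$|Z_h|=O(h^2),\qquad\|\nabla Z_h\|=O(h),\qquad\|\nabla^2Z_h\|\le13s+O(\sqrt h).$$
So (a) holds for small $h$.

*Step 2. Pass to a limit with independent noise.* Let $x_1,x_2,\dots$ be the distinct points queried by $\mathcal A$. Let the record $Y_t$ consist of the value, gradient and whole Hessian at $x_t$. The seed and the records determine the run. Let $\mathsf Q_h$ be the joint law of $F$, the seed and the records on the objective $F+Z$.

For $h\ge0$, let $\mathsf P_h$ be the corresponding law when the records are instead
$$Y_t=\big(F+U,\ \nabla(F+U),\ \nabla^2(F+U)\big)(x_t)+s\big(h^2X^t(0),\ h\nabla X^t(0),\ \nabla^2X^t(0)\big),\tag{9}$$
where the $X^t$ are independent copies of $X$.

We claim that $\mathsf P_h\to\mathsf P_0$ in total variation. Condition on $F$ and the seed. For fixed distinct points, the vector $(Y_1,\dots,Y_t)$ in (9) is Gaussian, and its covariance is continuous in $h$.

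At $h=0$ this covariance is nonsingular. A linear combination with zero variance has no Hessian terms, because the matrices $\nabla^2X^t(0)$ are nondegenerate and independent of each other and of $U$. Step 1 excludes the remaining terms.

Each $x_t$ is a function of earlier records. So the conditional law $\mathsf K_t^h$ of $Y_t$ given those records follows the usual Gaussian conditioning formula at the realized points. For each fixed history, it converges in total variation to the nondegenerate Gaussian $\mathsf K_t^0$. Coupling one step at a time and applying dominated convergence gives
$$\mathrm{TV}(\mathsf P_h,\mathsf P_0)\le\sum_{t\le N}\mathbb E_{\mathsf P_0}\mathrm{TV}(\mathsf K_t^h,\mathsf K_t^0)\longrightarrow0.\tag{10}$$
Terms after the run has ended are zero.

*Step 3. Couple $\mathsf P_h$ with $\mathsf Q_h$.* Generate (9) as follows. If $x_t$ lies in a cell $\nu$ not visited before, take $X^t=X_\nu(x_t/h+\cdot)$. Otherwise take a new independent copy. By stationarity, $X^t$ has the law of $X$ given $\theta$, $U$, $F$, the seed and the past. The run thus has law $\mathsf P_h$ and is independent of $\theta$.

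Its records agree with those of $F+Z$ unless one of the following occurs.

- Two distinct query points share a cell, and so lie within distance $\sqrt{hd}$. The probability of such a close pair tends to zero under the fixed law $\mathsf P_0$. By (10), it also tends to zero under $\mathsf P_h$.
- A query misses the plateau of its cell. By independence from $\theta$, this has probability at most $N/(100d^2)\le0.01$.
- At a first visit to a cell, $\bar X_\nu$ and $X_\nu$ fail to agree near $x_t/h$. This has probability at most $5Ne^{-d}\le0.01$.

Hence $\mathrm{TV}(\mathsf Q_h,\mathsf P_0)\le0.03$ for small $h$. Fix such an $h$.

*Step 4. Simulate $\mathsf P_0$ with the blurred oracle.* Under $\mathsf P_0$, values and gradients are those of $F+U$. The Hessian record at $x_t$ is
$$\nabla^2F(x_t)+\sigma\Gamma_t+\nabla^2U(x_t)+s\gamma'_tI/\sqrt d,$$
with independent standard Gaussians $\Gamma_t$ and $\gamma'_t$. The method $\mathcal A'$ samples $U$ and the $\gamma'_t$ itself.

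Suppose that $\mathcal A$ requests $E$ at $x_t$, and let $E_0$ be the sum of the subspaces already requested there. Then $\mathcal A'$ requests the orthogonal complement of $E_0$ in $E_0+E$, which has dimension at most $k$. Given the earlier answers, the component of $\Gamma_t$ in this subspace is a fresh standard Gaussian, as in (3). Together with the stored answers, the reply determines the requested projection with the correct law. This proves (b). ∎

### C.3 Proof of Lemma 3.6 (one key)

Put $g=\sqrt D\,u$ and $c_1=1/(2560R^2)$. Stop the experiment just before any observation that would raise the total cost above $c_1D$. At most $D$ tests are made, and they include every test relevant to the lemma.

After round $t$, the posterior of $g$ is Gaussian, with mean $\bar g_t$ and covariance $\Sigma_t\preceq I$. An exact functional lowers the trace of the covariance by at most $1$. An observation $Kg+\xi$ lowers it by
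$$\operatorname{tr}\big(\Sigma K^\top(I+K\Sigma K^\top)^{-1}K\Sigma\big)\le\|K\|_F^2.$$
At the end, therefore, $\mathbb E\|\bar g\|^2=D-\mathbb E\operatorname{tr}\Sigma\le c_1D$. The posterior means form a martingale, so Doob's inequality gives
$$\Pr\Big(\max_t\|\bar g_t\|\ge\frac{\sqrt D}{8R}\Big)\le64R^2c_1=\frac1{40}.$$

Given the past, $\langle g-\bar g_{t-1},\rho(z_t)\rangle$ is a centered Gaussian with variance at most $R^2$. The probability that it reaches $\sqrt D/8$ in some round is at most $De^{-D/(128R^2)}\le1/40$. Outside these two events, every test has $\langle u,\rho(z_t)\rangle<1/4$. ∎

### C.4 Proof of Proposition 3.7 (the chain)

*Step 1. Define a staged run.* Start a counter at $i=1$. At each pass, increase $i$ for as long as $i\le J$ and $\langle u_i,\rho(z)\rangle\ge1/4$. Then answer with the blurred oracle for $F_i$, where $F_{J+1}=F$. Stage $i$ is the period during which the counter equals $i$.

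The key $u_i$ is not used before stage $i$ begins. The password $w_i$ is not used before stage $i$ ends. We may sample each at that moment.

*Step 2. Exclude guessed passwords.* Say that a query or the output *guesses* if $\|y_j-w_j\|\le1/2$ for some $j\ge i$, where $i$ is the counter after any increases. This inequality forces $\langle w_j,y_j/\|y_j\|\rangle\ge\sqrt3/2$. Since $w_j$ has not been used, Hoeffding's inequality bounds its probability by $e^{-3\ell/8}\le d^{-4.5}$. The probability of any guess is at most $(N+1)Jd^{-4.5}\le0.01$.

If there is no guess, Lemma 3.5(c) shows that the staged run equals the true blurred run with the same seed and noise. If also the final counter is at most $J$, then $\|\hat y_J-w_J\|>1/2$. It remains to show that all $J$ stages end with probability at most $0.1$.

*Step 3. Bound the total cost.* Consider a pass $(x,v)$ answered in stage $i\le J$, and let $v_z$ be the $z$-block of $v$. By (5), the value and directional derivative are determined by the past and the two functionals $\langle u_i,z\rangle$ and $\langle u_i,v_z\rangle$. Here the past includes all earlier keys and passwords. With $\tilde u=(0,u_i)\in\mathbb R^d$, we have
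$$\nabla^2F_i=\nabla^2F_i^0-\langle u_i,z\rangle\nabla^2\mu_i-\big(\nabla\mu_i\,\tilde u^\top+\tilde u\,\nabla\mu_i^\top\big).$$
After subtracting the known terms and dividing by $-\sigma$, a refresh has the form $\sqrt D\,Ku_i+\xi$, where
$$Ku_i=\frac1{\sigma\sqrt D}\,\Pi_E\big(\nabla\mu_i\,\tilde u^\top+\tilde u\,\nabla\mu_i^\top\big).$$
Since $\sigma\sqrt D\ge s$, the map $K$ has norm at most $2C_2/s$. Its rank is at most $\min\{k,d\}$. By (1),
$$\|K\|_F^2\le4C_2^2\min\{k,d\}/s^2\le4C_2^2S.$$
For an ordinary pass, take $K=0$. Each pass is answered in exactly one stage, so all stages together cost at most $C_3N$, with $C_3=2+4C_2^2$.

*Step 4. Count cheap stages.* Call a stage cheap if it ends at cost at most $c_1D$. Given the history at its start, stage $i$ is an experiment of the kind in Lemma 3.6, run until its first successful test. So the expected number of cheap stages is at most $J/20$.

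Put $c_2=c_1/(4C_3)$. The total cost is then at most $c_1DJ/2$. If all stages end, at least $J/2$ of them are cheap. By Markov's inequality, this has probability at most $0.1$. ∎

### C.5 Proof of Theorem 3.1

The upper bound is Proposition 3.2. For the lower bound, put $C_4=C_0+15$ and $C_5=256C_4^2$.

*Case 1: $T\ge C_5s$.* Let
$$J=\min\big\{\lfloor T/(C_5s)\rfloor,\ \lfloor d/(2\ell)\rfloor\big\}\ge1.$$
Suppose that a successful $(N,S,k)$-method has $N\le c_2dJ$. With $\lambda=16C_4s\varepsilon/L$, associate to any function $\tilde F$ the objective
$$f(x)=16\varepsilon\lambda\,\tilde F(x/\lambda).$$
Rescaling queries, answers and output gives a method $\mathcal A$ that acts on $\tilde F$. Take $F$ from (4), take $Z$ from Proposition 3.4 for this $\mathcal A$, and set $\tilde F=F+Z$.

By Gaussian concentration, all keys have norm in $[0.9,1.1]$ with probability at least $0.99$. So, with probability at least $0.98$, both Lemma 3.5(a,b) and the bounds of Proposition 3.4(a) hold. On this event, $\tilde F$ has Hessian norm at most $C_4s$ and gap at most $C_4J$. Hence $f$ has Hessian norm at most $L$ and gap at most $C_5sJ\varepsilon^2/L\le\Delta$.

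The function $f$ is independent of the seed. With probability at least $0.98\cdot2/3>0.65$, the event above holds and the output of $\mathcal A$ has $\|\nabla\tilde F\|\le1/16$. Then $\|\nabla F\|\le1/8$ at the output, and Lemma 3.5(b) gives $\|\hat y_J-w_J\|<1/8$.

Propositions 3.4(b) and 3.7 bound the probability of this last event by $0.14$, a contradiction. Therefore $N^\star\ge c_2dJ$, which is the claimed bound in this case.

*Case 2: $T<C_5s$.* It suffices to prove $N^\star\ge cd$. Let
$$f(x)=\tfrac L2\|x\|^2-4\varepsilon\langle u,x\rangle,\qquad u\sim\mathcal N(0,I_d/d).$$
The Hessian is known, so each pass reveals only two linear functionals of $u$. If $\|u\|\in[0.9,1.1]$ and $T\ge10$, then $f\in\mathcal F(L,\Delta)$.

In that event, a successful output gives $z=L\hat x/(4\varepsilon)$ with $\|z-u\|\le1/4$. Then $\rho(z)=z$ and $\langle u,z\rangle>1/4$. This happens with probability above $0.65$, so Lemma 3.6 with $D=d$ forces $2N>c_1d$. ∎

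### C.6 Proof of Corollary 3.8 (deterministic methods)

For the upper bound, run Algorithm 1 with $q=1$ and return the iterate with the smallest $\|g_t\|$. By (8), some iterate has gradient norm at most $\varepsilon/2$. All estimation errors are at most $\varepsilon/4$, so the returned point is $\varepsilon$-stationary.

For the lower bound, take a successful deterministic method and any $f\in\mathcal F(L/C_6,\Delta/2)$, with $C_6$ a large absolute constant. Run the method on $f$, but answer every refresh with the zero matrix. Let $x_t$ be the distinct points queried. With the bump $a$ of §3.3 taken on $\mathbb R^d$, define
$$\tilde f(x)=f(x)-\frac12\sum_ta\Big(\frac{x-x_t}h\Big)(x-x_t)^\top\nabla^2f(x_t)(x-x_t).$$
For small $h$, the summands have disjoint supports. Their values are $O(h^2)$, their gradients are $O(h)$, and their Hessians have norm at most $CL/C_6$. So $\tilde f\in\mathcal F(L,\Delta)$ and $\|\nabla\tilde f-\nabla f\|\le\varepsilon$ for small $h$.

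At each $x_t$, the function $\tilde f$ has the value and gradient of $f$ and has zero Hessian. The run is therefore the true run on $\tilde f$, and its output is $2\varepsilon$-stationary for $f$. We have obtained a method for $\mathcal F(L/C_6,\Delta/2)$ that uses no refreshes. Theorem 3.1 with $k=0$ gives $N\ge cdT$. ∎

## D Limitations and Future Work

**Function class.** The lower bound is a worst-case statement under a Lipschitz gradient. Its hard functions have rapidly varying Hessians, at a scale that depends on the method but not on its seed. It does not determine the complexity under convexity, a prescribed Hessian Lipschitz constant, or low effective rank. In particular, it does not conflict with ENGINE's empirical gains.

**Oracle and memory.** Algorithm 1 assumes exact Hessian measurements and stores a full gradient estimate. It shows that the bound is attained, and is not proposed as a memory-efficient optimizer. Nonlinear summaries of the Hessian, such as its top eigenvector, are covered only through the whole-Hessian bound.

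**Accuracy range.** The two bounds match for $T/s\le d/\log d$. Beyond that range, our lower bound remains $\Omega(d^2/\log d)$, and we do not determine the optimal cost.
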